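# How Far Must a Sensing Robot Look Ahead? Exact Conditions and Horizon Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensing robot that replans over a finite horizon may lose a target that another trajectory would have kept. We determine which horizons prevent this, for linear Gaussian models with positive definite process noise. If plans minimize the log-determinant of the *final* covariance, there is a two-dimensional example in which every horizon $T\ge2$ loses the target. If they minimize the *accumulated* log-determinant, and the robot moves on a finite strongly connected graph of diameter $D$, one horizon keeps every trackable time-invariant target, whatever its dimension, instability or noise level. We characterize these horizons exactly. The smallest is $D$ for a robot that can stand still and $\Theta(D\log D)$ for the worst graphs. For uniformly bounded time-varying models on an aperiodic graph, it is instead the exponent of the graph, which can be $D^2+1$. The positive results hold even for a planner that keeps one search node per sensor state.

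## I. Introduction

Robots used for surveillance and environmental monitoring operate for much longer than they can plan. The usual remedy is to plan $T$ steps, execute one, and plan again. Atanasov, Le Ny, Daniilidis and Pappas [1] combine this scheme with reduced value iteration (RVI), a pruned search over Kalman filter covariances. They argue that a mobile sensor needs multi-step planning because it has an internal state, and their simulations show the greedy policy losing its target. Their error bounds concern a single plan. We ask about the closed loop: *which horizons keep the error bounded whenever some trajectory does?*

For sensors without internal state, Jawaid and Smith [2] characterize the existence of a bounded schedule and design an algorithm that finds one. Zhao et al. [3] show that periodic schedules approximate the optimal average cost. Periodic trajectories for mobile sensors are designed off-line in [4], [5]. General results on model predictive control give stability for long enough horizons, but the length depends on controllability estimates for the controlled system [6], [7]. Here that system is the Riccati recursion, so the estimates depend on the target. This dependence seems natural, since a scalar sensor needs at least $n$ steps to observe an $n$-dimensional target.

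We show that the dependence can be removed. With the accumulated log-determinant as the cost, the horizon needed for all targets is a combinatorial invariant of the robot's motion graph. We identify this invariant and prove that its worst-case order is $D\log D$. To our knowledge, neither a target-independent horizon for mobile sensors nor a matching lower bound was known.

Three ingredients come from earlier work. Comparison with the shifted previous plan is standard in predictive control [6], [7]. Jungers, Kundu and Heemels [8] use the Skolem–Mahler–Lech theorem to extract a periodic unobservable signal from an arbitrary one, and we use it in the same way. Our bound on return times adapts the subset-sum exchange argument of Eisenbrand and Shmonin [9].

Section II states the problem and Section III discusses the planning objective. Section IV contains the main results, which Section V applies to several motion models. The proofs are collected in the appendices.

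## II. Problem Formulation

### A. Tracking with a receding horizon

We use the model of [1]. The sensor state evolves as $x_{t+1}=f(x_t,u_t)\in\mathcal X$, with $u_t$ in a finite set $\mathcal U$. The target $y_t\in\mathbb R^n$ and the measurements obey
$$y_{t+1}=Ay_t+w_t,\qquad z_t=H(x_t)y_t+v_t,$$
with independent Gaussian noises of covariances $W\succ0$ and $V(x_t)\succ0$. The prior of $y_1$ is Gaussian with covariance $\Sigma_0\succ0$. The sensor information matrix $M(x)=H(x)^\top V(x)^{-1}H(x)$ may be any positive semidefinite matrix. The covariance of $y_{t+1}$ given $z_{1:t}$ is
$$\Sigma_t=A\bigl(\Sigma_{t-1}^{-1}+M(x_t)\bigr)^{-1}A^\top+W. \tag{1}$$

An *instance* consists of $x_0,\Sigma_0,A,W$ and $M(\cdot)$, in any dimension $n$. It is *trackable* if $\Sigma_t$ stays bounded along some trajectory from $x_0$.

The *motion graph* has an edge from $x$ to $f(x,u)$ for each $u$. Except in Section IV-C, we assume that it is finite, strongly connected and has at least two states.

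A *plan* at time $t$ is a $T$-step trajectory $\pi=(\pi_1,\dots,\pi_T)$ from $x_t$. Starting from $\Sigma_t$, it produces covariances $\Sigma_{t,1},\dots,\Sigma_{t,T}$ through (1). Its *accumulated cost* is
$$J_t(\pi)=\sum_{k=1}^T\log\det\Sigma_{t,k}. \tag{2}$$
A planner selects a plan $\pi^t$, and the robot moves to $x_{t+1}=\pi^t_1$. The *exact planner* minimizes (2).

**Problem (Safe Horizons).** Call $T\ge1$ *safe* for a motion graph if the exact planner keeps $\Sigma_t$ bounded on every trackable instance, however ties are broken. Determine the safe horizons.

### B. Notation

The diameter $D$ is the largest directed distance $d(x,x')$ in the motion graph. The period $p$ is the greatest common divisor of its cycle lengths, and the graph is aperiodic if $p=1$. Walks with the same endpoints have lengths congruent modulo $p$.

A state is *$k$-reachable* from $x$ if a walk of exactly $k$ steps leads to it. The *exponent* of an aperiodic graph is the least $e$ such that every state is $k$-reachable from every state for all $k\ge e$ [10].

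For $Q\subseteq\mathcal X\times\mathbb Z$, the shift $Q+s$ is $\{(x,t+s):(x,t)\in Q\}$. The set $Q$ is periodic if $Q+q=Q$ for some $q\ge1$.

## III. The Planning Objective

### A. A terminal cost can lose the target

The receding-horizon scheme of [1, Alg. 3] minimizes only the last term of (2). For that objective, looking ahead can be harmful.

**Theorem 1.** *Let $\mathcal X=\mathcal U=\{1,2\}$, $f(x,u)=u$, $W=I_2$, and*
$$A=\operatorname{diag}(2,1),\quad M(1)=\operatorname{diag}(4,0),\quad M(2)=\operatorname{diag}(0,\tfrac12),\quad \Sigma_0=\operatorname{diag}(1,2).$$
*Receding-horizon minimization of $\log\det\Sigma_{t,T}$ keeps $\Sigma_t$ bounded for $T=1$. For every $T\ge2$ it gives $\|\Sigma_t\|\ge4^t$.*

Each optimal plan measures the unstable mode in its last step, and that step is never executed. A related failure of economic predictive control at all horizons appears in [11]. From now on we use the cost (2).

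### B. Admissible planners

Our positive results require much less than exact minimization.

**Definition 1 (Admissible planner).** A planner is *admissible* if its cost $J_t:=J_t(\pi^t)$ satisfies two conditions.

- **(P1)** For each $x$ that is $T$-reachable from $x_t$, we have $J_t\le J_t(\pi)$ for at least one plan $\pi$ ending at $x$.
- **(P2)** For $t\ge1$, we have $J_t\le J_t(\pi)$ for at least one plan $\pi$ beginning with $\pi^{t-1}_2,\dots,\pi^{t-1}_T$.

The exact planner is admissible, and so is the following one.

> **Algorithm 1: One replanning step**
> 1. Grow a search tree of depth $T$ from $(x_t,\Sigma_t)$. Prune it in any way that leaves, at each level, a node for every reachable sensor state.
> 2. Take the root-to-leaf paths of length $T$ as candidates.
> 3. If $t\ge1$, add the unexecuted part of $\pi^{t-1}$, extended by any control.
> 4. Let $\pi^t$ be a candidate of least cost (2), and execute its first step.

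RVI [1] with $\delta=0$ and any $\epsilon\in[0,\infty]$ is a valid first step. With $\epsilon=\infty$ it keeps one node per state, so replanning takes $O(T|\mathcal X||\mathcal U|)$ Riccati updates.

## IV. The Critical Horizon

### A. Hideouts

A *tour* is a periodic trajectory $\theta=(\theta_t)_{t\in\mathbb Z}$. For $k\ge0$, let
$$R_k=\{(x,t): x\text{ is $k$-reachable from }\theta_{t-k}\}.$$
These sets increase with $k$, and we denote their union by $R_\infty$. A robot following $\theta$ visits $R_0$ and considers $R_T$ in its plans.

**Definition 2 (Hideout).** A *$T$-hideout* is a tour $\theta$ together with a periodic set $Q\subseteq\mathcal X\times\mathbb Z$ such that:

- **(H1)** $Q$ misses $R_T$;
- **(H2)** every shift of $Q$ that meets $R_T$ also meets $R_0$;
- **(H3)** every shift of $Q$ meets $R_\infty$.

The set $Q$ records where and when one mode of the target is visible. Shifts appear because a time-invariant target contains every delayed copy of each of its modes. Condition (H1) keeps the mode beyond the horizon. Condition (H2) says that no neglected copy draws the robot off its tour, and (H3) says that every copy could be observed.

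**Theorem 2 (Safe horizons).**

(a) *If there is no $T$-hideout, every admissible planner with horizon $T$ keeps $\Sigma_t$ bounded on every trackable instance.*

(b) *If there is a $T$-hideout, there is a trackable instance on which the exact planner gives $\|\Sigma_t\|\to\infty$, however ties are broken.*

A $(T+1)$-hideout is also a $T$-hideout. The safe horizons are therefore those with $T\ge T_c$, for a number $T_c$ that we call the *critical horizon*.

### B. Bounds in terms of the diameter

Call $\ell\ge1$ a *common return time* if every state lies on a closed walk of length $\ell$.

**Theorem 3 (Upper bounds).**

(a) *If $T\ge D$ and the common return times $\ell\le T$ have greatest common divisor $p$, then $T$ is safe.*

(b) *If the robot can stand still at every state, then $T_c=D$.*

(c) *For every motion graph,*
$$T_c\le(2D+1)\bigl(1+2\log_2(2D+1)\bigr).$$

The logarithm cannot be removed.

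**Theorem 4 (Lower bound).** *There are aperiodic motion graphs of arbitrarily large diameter with*
$$T_c\ge\frac{D(\log_2D-4)}{112}.$$

### C. Time-varying models and continuous state spaces

Now let $\mathcal X$ be any metric space, and allow matrices $A_t,W_t,M_t(\cdot)$ in (1). An instance is *uniformly bounded* if, for some $\lambda,\mu>0$ and all $t,x$,
$$\Sigma_0,W_t\succeq\lambda I,\qquad \|A_t\|,\|W_t\|,\|M_t(x)\|\le\mu. \tag{3}$$
Time-invariant instances on finite graphs always satisfy (3). The next definition builds on the trajectory crossings of [1].

**Definition 3 (Crossing horizon).** The horizon $T$ is *$\delta$-crossing* if, for any two trajectories $x,x^*$ with the same initial state and any $t\ge0$, some state $T$-reachable from $x_t$ lies within distance $\delta$ of $x^*_{t+T}$.

On a finite, strongly connected, aperiodic graph, $T$ is $0$-crossing exactly when it is at least the exponent.

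**Theorem 5 (Time-varying models).**

(a) *Let $T$ be $\delta$-crossing, and consider a trackable, uniformly bounded instance. Suppose that, for some $\kappa\ge1$ and all $t$, we have $M_t(x')\preceq\kappa M_t(x)$ whenever $x,x'$ are within distance $\delta$. Then every admissible planner keeps $\Sigma_t$ bounded.*

(b) *Suppose that the motion graph is finite and strongly connected, and that $T$ is not $0$-crossing. Then the exact planner gives $\|\Sigma_t\|\to\infty$ on a trackable instance with $A=W=I_2$ and $M_t$ periodic in $t$.*

*Remark:* The condition on $M_t$ is automatic for $\delta=0$. For $\delta>0$ it follows from the observation continuity assumption of [1], taken uniformly in $t$, with $\kappa=1+L_m\delta$.

## V. Applications

### A. Scheduling and gas mapping

For a sensor without internal state, $f(x,u)=u$ and $T_c=1$. The greedy log-determinant policy therefore keeps every trackable target.

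The gas-sensing robot of [1] moves between neighboring cells, can stand still, and orients its sensor freely. On an unobstructed $a\times b$ grid with at least two cells, its critical horizon is exactly $a+b-2$. At this horizon, Algorithm 1 keeps the error bounded for every trackable linear field model with $W\succ0$.

### B. Vehicles that cannot stop

Consider a patrol loop $1\to2\to\dots\to N\to1$, with $N\ge3$ and one shortcut $N-1\to1$. This is Wielandt's graph, which has $D=N-1$ and exponent $D^2+1$ [10].

Both $N$ and $2N-1$ are common return times. By Theorem 3(a), the horizon $2D+1$ suffices for every time-invariant instance. By Theorem 5, periodic changes in visibility raise the required horizon to exactly $D^2+1$.

## VI. Conclusion

With the accumulated log-determinant as the cost, a horizon that keeps every trackable target can be chosen from the motion graph alone. Its worst-case order is $D\log D$ for time-invariant models, and heavy pruning does not affect the guarantee.

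These results concern boundedness, not closeness to the optimal error. The proof of Theorem 2(a) uses compactness and gives no explicit error bound. The instances in Theorem 2(b) have large dimension, and we have not determined the critical horizon when $n$ is fixed.

## Appendix A: Proof of Theorem 1

Write $\Sigma=\operatorname{diag}(a,b)$. The two sensors act by
$$1:\ (a,b)\mapsto\Bigl(2-\frac1{1+4a},\ b+1\Bigr),\qquad 2:\ (a,b)\mapsto\Bigl(4a+1,\ \frac{3b+2}{b+2}\Bigr).$$
Both preserve $a\ge1$ and $b\ge2$. Sensor 2 divides $(b-2)/(b+1)$ by $4$.

Start from $a\ge1$, $b=2$, and let $T\ge2$. The plan $(2,\dots,2,1)$ has final determinant below $6$. A plan ending in $2$ has final determinant at least $10$.

Any other plan ends in $1$ and last used sensor 1 some $\ell\ge1$ steps earlier. Put $z=4^{-\ell}$. After that earlier use, $b\ge3$. Before the final step we therefore have $a\ge4^{\ell-1}$ and $(b-2)/(b+1)\ge z$, so $b\ge2+3z$. The final determinant exceeds $(2-z)(3+3z)>6$.

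Thus $(2,\dots,2,1)$ is the unique optimum. Its first step keeps $b=2$ and replaces $a$ by $4a+1$, so $a\ge4^t$ at time $t$.

Alternating the sensors shows that the instance is trackable. For $T=1$ the terminal and accumulated costs coincide, and Theorem 3(b) gives boundedness. ∎

## Appendix B: Proof of Theorem 2

The first lemma holds in the general setting of Section IV-C. Let $\varphi_t=\log\det\Sigma_t$. Let $P_t$ be obtained from $\Sigma_t$ by the next $T-1$ prediction steps, without measurements. Define
$$G_t=\max\{\log\det(I+P_tM_{t+T}(x)): x\text{ is $T$-reachable from }x_t\}\ge0.$$

**Lemma 1.** *Under (3), there is a constant $C>0$ such that every admissible planner satisfies*
$$\varphi_{t+1}+(T-1)n\log\lambda\le J_t\le T\varphi_t+\tfrac12CT(T+1)-G_t, \tag{4}$$
$$J_t\le J_{t-1}+CT-\frac{G_t}{T+1}\qquad(t\ge1). \tag{5}$$
*In particular, $\Sigma_t$ is bounded if and only if $J_t$ is bounded above.*

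*Proof.* All covariances are at least $\lambda I$, which gives the lower bound in (4). If one step of (1) maps $\Sigma$ to $\Sigma'$, then
$$\det\Sigma'=\frac{\det\Sigma}{\det(I+\Sigma M)}\,\det W\,\det(\Sigma^{-1}+M+A^\top W^{-1}A).$$
With $C=n\log\bigl(\mu(1/\lambda+\mu+\mu^2/\lambda)\bigr)$, this gives
$$\log\det\Sigma'\le\log\det\Sigma-\log\det(I+\Sigma M)+C. \tag{6}$$

Take any plan ending at a state that attains $G_t$, and normalize the measurement noises to unit covariance. The $T$ subtracted terms in (6) are the log-determinants of the innovation covariances. Their sum is $\log\det(I+K)$, where $K$ is the joint covariance of the $T$ noiseless measurements.

The Schur complement of the last diagonal block of $I+K$ is at least $I$. So the sum is at least the log-determinant of that block, which is $G_t$. Hence the $k$th stage cost is at most $\varphi_t+kC$, and the last is at most $\varphi_t+TC-G_t$. Now (P1) gives the upper bound in (4).

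Let $\psi_1=\varphi_t,\psi_2,\dots,\psi_T$ be the stage costs of $\pi^{t-1}$. By (6), any appended step costs at most $\psi_k+(T+1-k)C$ for each $k$. Averaging over $k$ and using (P2),
$$J_t\le J_{t-1}-\varphi_t+\frac{J_{t-1}}T+\tfrac12C(T+1).$$
Multiply by $T$ and add the upper bound in (4). The terms in $\varphi_t$ cancel, which gives (5). ∎

We return to time-invariant instances. Let $E$ be the real invariant subspace of $A$ belonging to the eigenvalues of modulus at least one. Negative powers of $A$ are taken on $E$.

Let $\Pi$ be the projection along $E$ onto the stable invariant subspace. Since $\Sigma_t\preceq A\Sigma_{t-1}A^\top+W$, there is a $c>0$ with $\Pi\Sigma_t\Pi^\top\preceq cI$ along all trajectories. Thus $\Omega_t=\Sigma_t^{-1}$ lies in the compact set
$$\mathcal K=\{\Omega:\ \Pi^\top\Pi/c\preceq\Omega\preceq I/\lambda\}.$$
In these variables (1) reads $\Omega_t=r_{x_t}(\Omega_{t-1})$, where
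$$\xi^\top r_x(\Omega)\xi=\min_\zeta\bigl\{\zeta^\top(\Omega+M(x))\zeta+(\xi-A\zeta)^\top W^{-1}(\xi-A\zeta)\bigr\}. \tag{7}$$
For $\Omega\in\mathcal K$ we have $\ker\Omega\subseteq E$, so $\Omega+A^\top W^{-1}A\succ0$. Consequently $r_x$ is continuous on $\mathcal K$, and
$$\ker r_x(\Omega)\subseteq A\ker\Omega. \tag{8}$$

**Lemma 2.** *Let $U\subseteq E$ be a subspace with $A^qU=U$, where $q\ge1$. There is a sequence $\varepsilon_k\to0$ with the following property. If matrices in $\mathcal K$ satisfy $\Omega_t=r_{x_t}(\Omega_{t-1})$, and $M(x_t)A^tU=0$, for $s-kq<t\le s$, then*
$$\xi^\top\Omega_s\xi\le\varepsilon_k|\xi|^2\qquad\text{for all }\xi\in A^{s+1}U.$$

*Proof.* Let $B$ be the restriction of $A^q$ to $A^{s+1}U$, and take $e_0,\dots,e_{k-1}$ in that subspace. Start from $\xi_{s-kq}=0$ and set $\xi_t=A\xi_{t-1}$, adding $e_i$ when $t=s-iq$. Then $\xi_{t-1}\in A^tU$, so $M(x_t)\xi_{t-1}=0$. Using $\zeta=\xi_{t-1}$ in (7) gives
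$$\xi_s^\top\Omega_s\xi_s\le\lambda^{-1}\sum_i|e_i|^2,\qquad \xi_s=\sum_iB^ie_i.$$
For prescribed $\xi_s$, the least value of $\sum_i|e_i|^2$ is $\xi_s^\top Y_k^{-1}\xi_s$, where $Y_k=\sum_{i<k}B^i(B^i)^\top$.

The smallest eigenvalue of $Y_k$ tends to infinity. Otherwise compactness would give a unit vector $\xi$ with $\sum_i|(B^\top)^i\xi|^2<\infty$, although all eigenvalues of $B$ have modulus at least one. Finally, $B$ depends only on $s$ modulo $q$. ∎

We also use the Skolem–Mahler–Lech theorem [12]: a complex linear recurrence sequence with nonzero characteristic roots, no two distinct ones having a root of unity as their ratio, is identically zero or has finitely many zeros.

Let $q$ be a common multiple of the orders of all roots of unity that are ratios of eigenvalues of $A|_E$. Applying the theorem to powers of $A^q$ and $A^{-q}$ gives the following.

**(S)** For $v\in E$ and $x\in\mathcal X$, the function $t\mapsto M(x)A^tv$ vanishes on each residue class of $\mathbb Z$ modulo $q$ either identically or finitely often.

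**Proof of Theorem 2(a).** Suppose that an admissible planner has unbounded $\Sigma_t$ on a trackable instance. We construct a $T$-hideout.

*Step 1: a limiting past.* Choose times $t_j\to\infty$ with $J_{t_j}=\max_{t\le t_j}J_t\to\infty$. For fixed $t\le0$ and large $j$, summing (5) from $t_j+t$ to $t_j$ gives
$$G_{t_j+t}\le g_t:=(1-t)CT(T+1).$$
Pass to a subsequence along which $(x_{t_j+t},\Omega_{t_j+t})$ converges to $(\bar x_t,\bar\Omega_t)$ for every $t\le0$. Then $\bar x$ is a trajectory and $\bar\Omega_t=r_{\bar x_t}(\bar\Omega_{t-1})$. By (4), $\varphi_{t_j}\to\infty$, so $\bar\Omega_0$ is singular.

By (8), the subspaces $A^{-(t+1)}\ker\bar\Omega_t$ increase as $t$ decreases. For all sufficiently negative $t$ they equal one subspace $Z\ne\{0\}$.

Let $x$ be $T$-reachable from $\bar x_t$, and put $F=M(x)^{1/2}A^{T-1}$. Since $P_s\succeq A^{T-1}\Sigma_s(A^{T-1})^\top$, we have $F\Sigma_{t_j+t}F^\top\preceq e^{g_t}I$ for large $j$. Equivalently, $F^\top F\preceq e^{g_t}\Omega_{t_j+t}$. In the limit, $F$ vanishes on $\ker\bar\Omega_t$. Thus, for all sufficiently negative $t$,
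$$M(x)A^{t+T}Z=0\quad\text{whenever $x$ is $T$-reachable from }\bar x_t. \tag{9}$$

*Step 2: a tour.* Consider the pairs $(\bar x_t,\ t\bmod q)$ that occur infinitely often. Choose a segment of $\bar x$ that contains exactly these pairs and begins and ends with the same pair. Extend it periodically to a tour $\theta$, keeping its time indices.

Every pair $(\theta_t,\ t\bmod q)$ occurs infinitely often in $\bar x$. So (9) and (S) give
$$M(x)A^tZ=0\quad\text{for all }(x,t)\in R_T+q\mathbb Z. \tag{10}$$
Define
$$U=\{v\in E:\ M(x)A^tv=0\text{ for all }(x,t)\in R_0+q\mathbb Z\}.$$
Then $A^qU=U$, and $M(\bar x_t)A^tU=0$ for all sufficiently negative $t$. Letting $k\to\infty$ in Lemma 2 gives $A^{t+1}U\subseteq\ker\bar\Omega_t$ for such $t$. Hence
$$U\subseteq Z. \tag{11}$$

*Step 3: the hidden set.* For $v\in E$, let
$$Q(v)=\{(x,t): M(x)A^{t'}v\ne0\text{ for some }t'\equiv t\ (\mathrm{mod}\ q)\}.$$
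This set is periodic, and $Q(v)+s=Q(A^{-s}v)$. Fix a nonzero $v\in Z$ and take $Q=Q(v)$.

Condition (H1) follows from (10). If $Q+s$ misses $R_0$, then $A^{-s}v\in U$. By (11) and (10), $Q+s$ then misses $R_T$. This proves (H2).

Suppose that some $Q+s$ misses $R_\infty$. By strong connectivity, $(x_0,h)\in R_\infty$ for some $h$. Every trajectory $x^*$ from $x_0$ then has $(x^*_t,t+h)\in R_\infty$. Therefore $M(x^*_t)A^tU'=0$ for all $t\ge1$, where
$$U'=\operatorname{span}\{A^{h-s+kq}v:k\in\mathbb Z\}\ne\{0\}.$$
By Lemma 2, the covariance along $x^*$ is unbounded. This contradicts trackability and proves (H3). ∎

**Proof of Theorem 2(b).** Let $(\theta,Q)$ be a $T$-hideout, and now let $q$ be a common period of $\theta$ and $Q$. Set $x_t=\theta_t$ for $t\le0$. The target has two independent blocks, one hidden from the robot and one that holds it on the tour. All covariances will be diagonal.

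*Hidden block.* There are $q$ cells, indexed modulo $q$. The matrix $A$ moves cell $r$ to cell $r+1$, and $W=\Sigma_0=I$. At state $x$, the sensor measures cell $r$ with unit noise exactly when $(x,r)\in Q$.

This block consists of $q$ scalar random walks. Walk $s$ occupies cell $t-s$ at time $t$, so it is measured exactly when $(x_t,t)\in Q+s$. Its variance is always at least $1$. It is at most $2$ after a measurement and otherwise increases by $1$.

*Holding block.* Let $m=q+1$. Call a word in $\mathcal X^m$ *legal* if it occurs in $\theta$. The first and last letters of a legal word agree. So a robot that leaves $\theta$ for the first time completes an illegal word.

For each $a\in\mathcal X^m$, take a chain of cells $1,\dots,m$, with an extra cell $m+1$ if $a$ is illegal. The matrix $A$ moves each cell to the next and discards the last. The process noise variance is $\sigma\ge1$ in cell 1 and is $1$ elsewhere. At state $x$, cell $i\le m$ is measured with unit noise exactly when $x\ne a_i$. Cell $m+1$ is never measured. This block is nilpotent, and we initialize it with the covariance produced by the past of $\theta$.

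In $\Sigma_t$, cell $i$ of chain $a$ has variance in $[\sigma,\sigma+m]$ if the last $i-1$ sensor states are $a_1,\dots,a_{i-1}$. Otherwise its variance lies in $[1,m+1]$.

For $i\le m$, the first case holds for exactly $|\mathcal X|^{m-i+1}$ chains, whatever the trajectory. For $i=m+1$, it holds for one chain if the last $m$ states form an illegal word, and for none otherwise. The log-determinant of the block is therefore
$$\bigl(c_0+\mathbf 1[(x_{t-m+1},\dots,x_t)\text{ is illegal}]\bigr)\log\sigma+\eta_t,\qquad0\le\eta_t\le c_1,$$
where $c_0,c_1$ do not depend on $\sigma$, $t$ or the trajectory.

*The robot follows $\theta$.* Suppose that it has done so up to time $t$. Every plan stays within $R_T$. A random walk whose set $Q+s$ misses $R_T$ thus contributes equally to all plans. By (H2), each other walk is measured along $\theta$ at least once every $q$ steps, and has variance at most $q+1$ there.

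Hence the cost of a plan whose first step leaves $\theta$ exceeds the cost of following $\theta$ by at least
$$\log\sigma-Tc_1-Tq\log(q+1).$$
This is positive for large $\sigma$, so the robot follows $\theta$ forever. By (H1), walk 0 is never measured, and its variance is $t+1$.

*Trackability.* The holding block is bounded along every trajectory. By (H3) and periodicity, for each $s$ there is a walk starting from $\theta_0$ at time 0 that meets $Q+s$ at a positive time. Close it at $\theta_0$ and repeat it $q$ times, so that its length is a multiple of $q$. Concatenate these walks for $s=0,\dots,q-1$ and repeat the result. Every random walk is then measured at bounded intervals. ∎

## Appendix C: Proof of Theorem 3

**Lemma 3.** *Let $\Delta\ge3$, and let $B\subseteq\{1,\dots,\Delta\}$ be nonempty. Write $\langle B\rangle$ for the set of its nonnegative integer combinations. There is an $s\le2\Delta\log_2\Delta$ such that $s-b\in\langle B\rangle$ for all $b\in B$.*

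*Proof.* Start with $s_0=0$. While some $b\in B$ has $s_h-b\notin\langle B\rangle$, put $b_{h+1}=b$ and $s_{h+1}=s_h+b$. No element is chosen twice, so the process stops, say after $h$ steps.

The subset sums of $b_1,\dots,b_h$ are distinct. Otherwise two disjoint nonempty index sets $I,I'$ have equal sums. Let their largest index $i$ lie in $I$. Then
$$s_{i-1}-b_i=\sum_{l<i,\ l\notin I'}b_l+\sum_{l\in I\setminus\{i\}}b_l\in\langle B\rangle,$$
contrary to the choice of $b_i$.

If $h\ge4$, it follows that $2^h\le s_h+1\le h\Delta\le2^{h/2}\Delta$. Thus $h\le2\log_2\Delta$, which also holds for $h\le3$. Take $s=s_h$. ∎

**Proof of Theorem 3.** (a) Suppose that $(\theta,Q)$ is a $T$-hideout. Let $S=\{s:Q+s\text{ misses }R_T\}$. This set is periodic and contains $0$.

If $\ell\le T$ is a common return time, then $R_0+\ell\subseteq R_T$. For $s\in S$, the set $Q+s-\ell$ therefore misses $R_0$, and (H2) gives $s-\ell\in S$. Since $S$ is periodic, it contains the group generated by these return times, which is $p\mathbb Z$.

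By (H3), there is a pair $(x,t)\in Q\cap R_\infty$. Put $h=d(\theta_0,x)\le T$, so that $(x,h)\in R_T$. Both pairs are reached from one sufficiently early point of $\theta$, so $h\equiv t\pmod p$. Then $h-t\in S$, although $Q+h-t$ contains $(x,h)$. This is a contradiction, and Theorem 2(a) applies.

(b) Here $1$ is a common return time, so $T_c\le D$. If $T<D$, choose $x,x'$ with $d(x,x')=D$. The constant tour at $x$ and the set $\{x'\}\times\mathbb Z$ form a $T$-hideout.

(c) Fix a state $o$ and put $\Delta=2D+1$. Let $B$ consist of the positive lengths at most $\Delta$ of closed walks through $o$, and let $g=\gcd B$.

For an edge $u\to v$, both $d(o,u)+1+d(v,o)$ and $d(o,v)+d(v,o)$ lie in $B\cup\{0\}$. Hence $d(o,v)\equiv d(o,u)+1\pmod g$. So $g$ divides every cycle length, and $g=p$.

Every state lies on a closed walk through $o$ with length in $B$. With $s$ from Lemma 3, this walk can be padded at $o$ to length $s$. Thus $s$ and all $s+b$, $b\in B$, are common return times. They have greatest common divisor $p$ and are at most $s+\Delta$. Part (a) gives $T_c\le s+\Delta$. ∎

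## Appendix D: Proof of Theorem 4

A *witness* for $k\in\mathbb Z$ is a trajectory $(x_t)_{t\in\mathbb Z}$ such that $x_k$ is not $T$-reachable from $x_0$.

**Lemma 4.** *If the motion graph is aperiodic and every integer $k\ne T$ has a witness, then there is a $T$-hideout.*

*Proof.* Let $e$ be the exponent. Fix a state $o$, and states $x,x'$ with $x'$ not $T$-reachable from $x$. Form a tour $\theta$ of period $q=4eK$ from $K$ independent blocks, each a uniformly random closed walk of length $4e$ at $o$.

Fix a residue $k\not\equiv T\pmod q$, represented with $|k|\le q/2$. By prescribing at most two blocks, we can force the event
$$\theta_{t+k}\text{ is not $T$-reachable from }\theta_t\text{ for some }t. \tag{12}$$
If $|k|<e$, place the relevant segment of a witness between times $2e$ and $2e+k$. If $|k|\ge e$, choose $t$ so that $t$ and $t+k$ are both at distance at least $e$ from $4e\mathbb Z$. This is possible because each requirement excludes only $2e-1$ residues modulo $4e$. Then place $x$ at time $t$ and $x'$ at time $t+k$. In both cases the remaining gaps have length at least $e$ and can be filled.

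Translation by multiples of $4e$ gives $K$ prescriptions. Each shares a block with at most two others, so at least $K/3$ of them involve disjoint blocks. Each has probability at least $|\mathcal X|^{-8e}$. The probability that (12) fails for some $k\not\equiv T$ is thus at most
$$4eK\bigl(1-|\mathcal X|^{-8e}\bigr)^{K/3},$$
which is below $1$ for large $K$.

Choose $\theta$ satisfying (12) for all such $k$, and let $Q$ be the complement of $R_T$. It is nonempty, periodic and satisfies (H1). Aperiodicity gives $R_\infty=\mathcal X\times\mathbb Z$, and hence (H3).

For $s\not\equiv0\pmod q$, applying (12) with $k=T+s$ gives $(\theta_{t+T+s},t+T)\in Q$. So $Q+s$ meets $R_0$. The remaining shifts equal $Q$, which proves (H2). ∎

**Proof of Theorem 4.** Fix $j\ge2$.

*Cycle lengths.* Choose $2j$ integers independently and uniformly from $[2^{14j},2^{14j+1})$. There are at most $2^{2j}\binom{12j}{2j}<2^{14j}$ integer vectors of $\ell_1$-norm at most $10j$. Each nonzero one is orthogonal to the chosen vector with probability at most $2^{-14j}$. So some choice is orthogonal to none of them.

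Divide this choice by the greatest common divisor of its entries. We obtain $a=(b_1,\dots,b_j,c_1,\dots,c_j)$ with greatest common divisor $1$ and
$$z\cdot a\ne0\qquad\text{for all }z\in\mathbb Z^{2j}\text{ with }0<|z|_1\le10j. \tag{13}$$
Let $L$ be its least entry. The entries are distinct and lie in $[L,2L)$, and $2j\le L<2^{14j+1}$.

*The graph.* Take directed cycles of lengths $b_1,\dots,b_j$, called *spokes*, that share one state $o$. On spoke $i$, choose a state $v_i\ne o$ and attach there a directed cycle of length $c_i$, called *petal $i$*. The cycles are otherwise disjoint. The graph is aperiodic, and $L-1\le D<8L$.

Put $T=jL-1$. Number the states of petal $i$ by $0,\dots,c_i-1$, starting at $v_i$. If position $r$ is $T$-reachable from $v_i$, then the first $T-r$ steps form a closed walk at $v_i$. Therefore
$$T-r=m\cdot a,\qquad m\in\mathbb Z_{\ge0}^{2j},\quad|m|_1\le j-1, \tag{14}$$
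where $m$ counts the traversals of each cycle. If this closed walk avoids spoke $i$, it stays in petal $i$. We show that every $k\ne T$ has a witness.

*Case $|k|<4jL$.* Suppose that $k$ has none. For each $i$, apply (14) to the trajectory that circles petal $i$ with $x_0=v_i$. This gives $T-k=z^{(i)}\cdot a$, where $z^{(i)}$ is obtained from $m$ by subtracting $\lfloor k/c_i\rfloor$ from the entry for petal $i$.

We have $|z^{(i)}|_1\le5j$. By (13), all $z^{(i)}$ equal one vector $z$, which is nonzero because $k\ne T$.

If the entry of $z$ for spoke $i$ is zero, then $z$ is supported on petal $i$. Its entry for any other spoke $l$ is then also zero, so $z$ is supported on petal $l$ as well. This forces $z=0$. Hence all $j$ spoke entries are positive, contradicting $|m|_1\le j-1$.

*Case $|k|\ge4jL$.* Let $\mathcal M_h$ be the set of $m\in\mathbb Z_{\ge0}^{2j}$ with $|m|_1\le h$ and zero entry for petal 1. By (14), at most $|\mathcal M_{j-1}|$ positions of petal 1 are $T$-reachable from $v_1$.

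For each $m\in\mathcal M_j$ there is a closed walk at $v_1$ of length
$$\ell_m=b_1+\dots+b_j+m\cdot a<4jL.$$
These lengths are distinct modulo $c_1$, since a coincidence would give a nonzero relation of norm at most $4j$, contrary to (13).

Set $x_0=v_1$. Run this closed walk just after time 0 if $k>0$, or just before time 0 if $k<0$, and circle petal 1 at all other times. Then $x_k$ is at position $k-\ell_m$ or $k+\ell_m$ modulo $c_1$, respectively. We obtain $|\mathcal M_j|>|\mathcal M_{j-1}|$ different positions, so one of these trajectories is a witness.

Lemma 4 and Theorem 2(b) now give $T_c\ge jL$. Since $L>D/8$ and $D<2^{14j+4}$, the stated bound follows. Also $D\ge2j-1$, so the diameters are unbounded. ∎

## Appendix E: Proof of Theorem 5

(a) Let $x^*$ be a trajectory from $x_0$ whose covariances satisfy $\Sigma^*_t\preceq\beta I$. Put $\alpha=\lambda/\beta\in(0,1]$ and $S_t=\Sigma^*_{t+T-1}$. Abbreviate $A=A_{t+T}$, $W=W_{t+T}$ and $M=M_{t+T}(x^*_{t+T})$. With $S^+=(S_t^{-1}+M)^{-1}$,
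$$P_{t+1}\preceq AP_tA^\top+W,\qquad AS^+A^\top=S_{t+1}-W\preceq(1-\alpha)S_{t+1}.$$

Let $r_i(t)$ and $r_i^+$ be the eigenvalues of $S_t^{-1}P_t$ and $(S^+)^{-1}P_t$, in decreasing order. The inequality $\xi^\top P_t\xi\le r_i^+\xi^\top S^+\xi$ holds on a subspace of codimension $i-1$. Its preimage under $A^\top$ has codimension at most $i-1$. The Courant–Fischer theorem therefore gives
$$r_i(t+1)\le(1-\alpha)r_i^++1. \tag{15}$$
Moreover,
$$r_i^+\le(1+\mu\beta)r_i(t),\qquad r_i^+\le r_i(t)+\kappa e^{G_t}. \tag{16}$$
The first bound uses $M\preceq\mu\beta S_t^{-1}$. For the second, the crossing property gives a state $x$, $T$-reachable from $x_t$, with $M\preceq\kappa M_{t+T}(x)$. Hence $P_t^{1/2}MP_t^{1/2}\preceq\kappa e^{G_t}I$, and Weyl's inequality applies.

With $C$ from Lemma 1, define
$$C_1=n\log(2+\mu\beta),\quad\nu=\frac{2CT}\alpha,\quad C_2=CT+\nu C_1,\quad\Gamma=(T+1)C_2,\quad K=\frac{2(\kappa e^\Gamma+1)}\alpha,$$
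and
$$\Psi_t=\sum_i\log\max\{r_i(t)/K,1\},\qquad\Lambda_t=J_{t-1}+\nu\Psi_t.$$
By (15) and (16), we always have $\Psi_{t+1}\le\Psi_t+C_1$. So (5) gives $\Lambda_{t+1}\le\Lambda_t+C_2$ always, and $\Lambda_{t+1}\le\Lambda_t$ when $G_t\ge\Gamma$.

When $G_t<\Gamma$, the same bounds give
$$r_i(t+1)\le(1-\alpha)r_i(t)+\alpha K/2\le(1-\alpha/2)\max\{r_i(t),K\}.$$
No term of $\Psi$ then increases. If also $r_1(t)\ge2K$, the first term decreases by at least $\alpha/2$, and again $\Lambda_{t+1}\le\Lambda_t$.

Thus $\Lambda$ can increase only at times with $r_1(t)<2K$. Call these times *calm*. If $t$ is calm, then
$$\Sigma_{t+T-1}\preceq P_t\preceq2K\beta I,\qquad\Psi_{t+T}\le n\log2+TC_1.$$
By (4), $\Lambda_{t+T}\le C_3$ for a constant $C_3$ independent of $t$.

Given $s\ge1$, let $t$ be the last calm time in $[1,s-T]$. At most $T$ increases occur between times $t+T$ and $s$, so $\Lambda_s\le C_3+TC_2$. If there is no such $t$, then $\Lambda_s\le\Lambda_1+TC_2$. Since $\Psi\ge0$, the costs $J_t$ are bounded above, and Lemma 1 completes the proof.

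(b) There are trajectories $x,x^*$ from a common $x_0$ and a time $s$ such that $x'=x^*_{s+T}$ is not $T$-reachable from $x_s$. Close $x_0,\dots,x_s$ into a tour $\theta$ of period $q$. The set $Q=\{x'\}\times(s+T+q\mathbb Z)$ misses $R_T$. Take $A=W=\Sigma_0=I_2$ and
$$M_t(x)=\operatorname{diag}\bigl(\mathbf 1[x=\theta_t],\ \mathbf 1[(x,t)\in Q]\bigr).$$

While the robot follows $\theta$, no plan measures the second coordinate. Following $\theta$ minimizes the first variance at every stage, and any other first step is strictly worse. So the robot follows $\theta$ forever, and the second variance is $t+1$.

For trackability, close $x_0^*,\dots,x^*_{s+T}$ at $x_0$ and repeat this closed walk. Both coordinates are measured in each successive group of $q$ repetitions. ∎
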